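# A Universal Bias Floor for Pretrained Penalties and Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining is often passed to a downstream task in the form of a penalty or a prior. For Gaussian linear regression, Li, Sen and Adlam found that the quadratic penalty with the least *fine-grained* bias discards features, and that it removes the bias only when the task dimension is at most the sample size $n$. We ask whether a nonlinear penalty or a generative prior can do better. To leading order, and under moment bounds on the error, it cannot. This holds for every convex penalty, every nonconvex penalty whose training error is not exponentially small, and every prior at any temperature that is not exponentially small. The reason is a non-asymptotic budget: the Jacobian of the mean estimate has *nuclear norm* at most $n$ plus lower-order terms. This hidden $\ell_1$ constraint explains the sparsity, and it forces all nearly optimal learners to select the same features. The nonconvex case rests on a new Gaussian comparison inequality.

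## 1 Introduction

When downstream data are scarce, performance depends on what has been learned upstream. A tractable model of this situation is the regression $y=X\beta^\star+\varepsilon$ with $\beta^\star=B^\star\alpha^\star$, where $B^\star$ is shared between tasks and $\alpha^\star$ is random. Li, Sen and Adlam [1] transfer a feature matrix $\widehat B$ by penalizing the distance from $\beta$ to $\widehat B\alpha$. They then minimize the fine-grained bias, which is the error left after the estimate is averaged over both design and noise. The minimizer drops features although nothing in the objective asks for sparsity. It also switches from hard to soft selection when the task dimension exceeds $n$.

Pretraining can supply much more than a matrix. One could replace $\widehat B\alpha$ by a neural network, learn a convex regularizer, or sample from a posterior built on a generative model. This raises a question:

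> *Are the residual bias, the feature selection and the phase transition artifacts of linear representations, or does every pretrained penalty and prior obey them?*

Bayes optimality does not answer this, even for Gaussian tasks, because it concerns risk and not bias. Counting degrees of freedom does not answer it either. We exhibit an interpolator with bounded risk that is exactly unbiased on a $2n$-dimensional family of tasks. What must be decided is whether a penalty or a prior can produce such behavior.

### 1.1 Contributions

1. We prove that the Jacobian of the mean estimate has nuclear norm at most $n+\sqrt{8nR}/\sigma$ for every convex penalty, where $R$ is the risk. Interpolation is included, and no separability, smoothness or restriction on the dimension is needed.
2. We prove a bound with the same leading term for arbitrary nonconvex penalties and arbitrary priors. It depends only logarithmically on the dimension and on the training error or temperature.
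3. We deduce that the optimal bias of linear representations is a floor for all these learners. Any learner that approaches the floor performs, on average, the feature selection of [1].
4. We prove a comparison inequality that limits the gaps in the range of a Gaussian process below its typical supremum.

**Organization:** Section 2 defines the learners. Section 3 states the nuclear-norm bound, and Section 4 draws its consequences for transfer. Section 5 contains the main proofs, and Section 6 discusses their limits.

## 2 Preliminaries

### 2.1 Setting

Let $2\le n\le p-2$. The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. Independently, $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and $\alpha^\star\sim N(0,q^{-1}\Sigma_{\alpha^\star})$ in $\mathbb R^q$. We whiten by setting $Z=X\Sigma^{-1/2}$ and $\theta=\Sigma^{1/2}\beta^\star$, so that
$$
y=Z\theta+\varepsilon,\qquad \theta\sim N(0,\Omega),\qquad \Omega=q^{-1}\Sigma^{1/2}B^\star\Sigma_{\alpha^\star}B^{\star\top}\Sigma^{1/2}.
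$$
Let $\varphi_1\ge\dots\ge\varphi_p\ge 0$ be the eigenvalues of $\Omega$, and let $h_1=\operatorname{rank}\Omega$.

For an estimator $\hat\theta$, write $m(\theta)=\mathbb E[\hat\theta\mid\theta]$. The task-averaged fine-grained bias, the excess prediction risk and a normalized fourth moment are
$$
B=\mathbb E\|m(\theta)-\theta\|^2,\qquad R=\mathbb E\|\hat\theta-\theta\|^2,\qquad \kappa=1+\sigma^{-1}\big(\mathbb E\|\hat\theta-\theta\|^4\big)^{1/4}.
$$
We assume $R<\infty$. The letters $C,c$ denote positive absolute constants, $\|\cdot\|_*$ is the nuclear norm, and $\bar\Phi=1-\Phi$ is the standard normal tail.

### 2.2 Learners with a Pretrained Penalty or Prior

The penalty or prior may depend on every model parameter, but not on the downstream data. The classes below are unchanged by whitening. All minimizers are taken to be measurable, with finite objective value.

**Definition 2.1 (Downstream learners).**

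**(a)** A *convex learner* is the almost surely unique minimizer of $\ell(\|y-Z\vartheta\|)+f(\vartheta)$. Here $f$ and $\ell$ are convex, $\ell$ is nondecreasing, and both may take the value $+\infty$.

**(b)** A *penalized learner* is a minimizer of $\|y-Z\vartheta\|^2+f(\vartheta)$ for an arbitrary Borel $f:\mathbb R^p\to(-\infty,\infty]$. It has *resolution* $s>0$ if $\varphi_n>0$ and
$$
\mathbb P\Big(\|y-Z\hat\theta\|<s\max\{1,\sigma/\sqrt{\varphi_n}\}\Big)\le 1/p .
$$

**(c)** A *posterior learner* with *resolution* $s>0$ is a draw from the law proportional to $\exp(-\|y-Z\vartheta\|^2/2s^2)\,\nu(d\vartheta)$, where $\nu$ is any probability measure.

Taking $\ell=\infty$ away from zero in (a) gives minimum-penalty interpolation. This includes the predictor of [1], which is
$$
\hat\theta_K=KZ^\top(ZKZ^\top)^{-1}y. \tag{1}
$$
Every $K\succ0$ arises from some $\widehat B$ and some regularization parameters [1, Proposition 2.2 and Remark 2.3].

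Class (b) includes best subset selection and least squares over the range of a generative network. The condition $\varphi_n>0$ costs nothing, because the floor below is zero otherwise. In (c), the posterior mean has the same bias as a draw, so it is covered too.

### 2.3 Related Work

The fine-grained decomposition is due to [2]. Optimal quadratic penalties are studied in [1, 3, 4], and $\Omega$ is the canonical task covariance of [4]. The paper [5] optimizes risk over interpolators that are linear in $y$.

The closest results beyond quadratic penalties are the convex barriers of Celentano and Montanari [6], Varma and Hassibi [7], and Tan, Yang and Rush [8]. They bound the limiting *risk* of separable or symmetric convex penalties when $p/n$ converges. In that regime the estimator behaves like a proximal map applied to a noisy signal, which already suggests our bound for such penalties. We prove a finite-sample bound for all convex penalties without using this description. For mismatched posteriors, [9] treats a Gaussian prior with a log-concave likelihood. These methods do not cover arbitrary priors or nonconvex penalties.

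It is classical that Bayes estimators are unbiased only in degenerate cases [10]. Quantitative lower bounds related to bias include Bellec's large signal bias for seminorm penalties [11] and the bias-variance inequalities of [12]. The latter apply to all estimators, so by Proposition 4.4 they cannot yield our floor. Finally, the trace of the matrix we study is the usual degrees of freedom [13], which for nonconvex fits can exceed the ambient dimension [14]. Our theorem limits this excess under Gaussian design, and it controls the sum of the singular values rather than only the trace.

## 3 Analytic Results for Downstream Bias

**Definition 3.1 (Response matrix and floor).** Set
$$
S=\sigma^{-2}\,\mathbb E\big[(\hat\theta-\theta)\,\varepsilon^\top Z\big],\qquad 
\mathfrak F(N)=\min_{\|x\|_1\le N}\ \sum_{i=1}^p\varphi_i(1-x_i)^2 .
$$

Since $\sigma^{-2}Z^\top\varepsilon$ is the score, $S$ is the task average of the Jacobian of $m$. We will only use the displayed formula.

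The minimum defining $\mathfrak F(N)$ is attained by soft thresholding: $x_i=(1-\omega/\varphi_i)_+$ for $i\le h_1$, and $x_i=0$ otherwise. Let $S_N$ be the matrix with these eigenvalues in the eigenbasis of $\Omega$. If $N\ge h_1$, then $\omega=0$ and $\mathfrak F(N)=0$. If $0<N<h_1$, then $\omega>0$ is fixed by $\sum_i x_i=N$, and
$$
\mathfrak F(N)=\sum_{i>h_0}\varphi_i+\frac{(h_0-N)^2}{\sum_{i\le h_0}\varphi_i^{-1}},\qquad h_0=\#\{i:\varphi_i>\omega\}.
$$
When $\Omega$ commutes with $\Sigma$, $\mathfrak F(n)$ is the optimal asymptotic bias in [1, Theorem 5.1].

**Theorem 3.2.** *Define $\Delta$ as follows.*

*(i) **Convex learners:***
$$\Delta=\sqrt{8nR}\,/\,\sigma .$$

*(ii) **Penalized or posterior learners with resolution $s$:***
$$\Delta=C\kappa^2\Big(\sqrt n+\log(p\kappa)+\log_+\frac{\sigma}{s}\Big).$$

*In both cases,*
$$
\|S\|_*\le n+\Delta \tag{2}
$$
*and*
$$
B\ \ge\ \mathfrak F(n+\Delta)+\mathbb E\|m(\theta)-S_{n+\Delta}\,\theta\|^2. \tag{3}
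$$

Thus the freedom to choose a nonlinear penalty or prior is worth at most $\Delta$ additional samples, as far as bias is concerned. If $\kappa=O(1)$ and $p,\sigma/s\le e^{\sqrt n}$, this is $O(\sqrt n)$ samples.

The content of the theorem is (2), which we prove in Section 5. The following lemma turns it into (3).

**Lemma 3.3.** *Any estimator, possibly randomized, with $\|S\|_*\le N$ satisfies $B\ge\mathfrak F(N)+\mathbb E\|m(\theta)-S_N\theta\|^2$.*

*Proof.* Given $Z$, the centered Gaussian vector $\theta-\sigma^{-2}\Omega Z^\top\varepsilon$ is uncorrelated with $y$, and hence independent of $\hat\theta$. Therefore $\mathbb E[m(\theta)\theta^\top]=\mathbb E[\hat\theta\theta^\top]=S\Omega$. It follows that, for every matrix $A$,
$$
\mathbb E\|m(\theta)-A\theta\|^2=\mathbb E\|m(\theta)-S\theta\|^2+\|(S-A)\Omega^{1/2}\|_F^2. \tag{4}
$$

In the eigenbasis of $\Omega$ we have $\|(I-A)\Omega^{1/2}\|_F^2\ge\sum_i\varphi_i(1-A_{ii})^2$ and $\sum_i|A_{ii}|\le\|A\|_*$. So $S_N$ minimizes $\|(I-A)\Omega^{1/2}\|_F^2$ over the convex set $\{\|A\|_*\le N\}$. First-order optimality gives, on this set,
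$$
\|(I-A)\Omega^{1/2}\|_F^2\ge\mathfrak F(N)+\|(A-S_N)\Omega^{1/2}\|_F^2. \tag{5}
$$
Apply (4) with $A=I$, then (5) with $A=S$, then (4) with $A=S_N$. ∎

## 4 Structure of Bias-Optimal Transfer

We first record that $\mathfrak F(n)$ is the correct benchmark at each $n$. This version of the value found in [1] follows from a standard duality argument, given in Appendix A.

**Proposition 4.1.** *The infimum of $B$ over the linear representations (1) is $\mathfrak F(n)$.*

Now let $n\to\infty$ with $\sigma$ fixed and $\operatorname{tr}\Omega=O(1)$. Call a sequence of learners *regular* in either of two cases:

- the learners are convex and $R=o(n)$;
- the learners are penalized or posterior, with $\kappa=O(1)$, $\log p=o(n)$ and $s\ge e^{-o(n)}$.

The condition on $\kappa$ holds, for example, if $\nu$ or the domain of $f$ lies in a fixed ball.

**Corollary 4.2.** *Every regular sequence has the following properties.*

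*(i) **Floor.** $B\ge\mathfrak F(n)-o(1)$.*

*(ii) **Feature selection.** If $B\le\mathfrak F(n)+o(1)$, then $\mathbb E\|m(\theta)-S_n\theta\|^2\to0$.*

*(iii) **Phase transition.** If $\liminf h_1/n>1$ and $\liminf h_1\varphi_{h_1}>0$, then $\liminf B>0$. In contrast, $\mathfrak F(n)=0$ when $h_1\le n$.*

*Proof.* Regularity gives $\Delta=o(n)$. The function $\mathfrak F$ is convex and nonnegative, with $\mathfrak F(0)=\operatorname{tr}\Omega$. Together with (5) for $A=S_n$, this gives
$$
\mathbb E\|(S_n-S_{n+\Delta})\theta\|^2\le\mathfrak F(n)-\mathfrak F(n+\Delta)\le\frac{\Delta}{n}\operatorname{tr}\Omega=o(1).
$$
Claims (i) and (ii) now follow from (3). For (iii), Cauchy–Schwarz gives $\mathfrak F(n)\ge\varphi_{h_1}(h_1-n)^2/h_1$. ∎

Part (ii) says that the mean of a bias-optimal learner is asymptotically linear, however nonlinear the learner itself is. This mean ignores the eigendirections with $\varphi_i\le\omega$, even though the tasks vary along them.

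**Remark 4.3 (Cost of unbiasedness).** If a convex learner has $B=0$, then (3) forces $n+\Delta\ge h_1$. Hence $R\ge\sigma^2(h_1-n)_+^2/(8n)$, which diverges when $h_1=2n$.

Every interpolator has $\operatorname{tr}S=\sigma^{-2}\mathbb E\|\varepsilon\|^2=n$. A trace constraint still lets a learner pay for a large response in some directions with a negative response in others. The next result, proved in Appendix B, shows that interpolators can do this.

**Proposition 4.4.** *Let $p=4n$ and $\Omega=\sigma^2P/(2n)$, where $P$ is an orthogonal projection of rank $2n$. Then $\mathfrak F(n)=\sigma^2/4$. Nevertheless, there is an estimator with $Z\hat\theta=y$, $B=0$ and $\kappa\le C$.*

The floor is therefore a property of learning with a penalty or a prior. It is not an information-theoretic limit.

## 5 Proofs of Main Results

We first outline the argument. Rotating the noise onto one coordinate turns the regression into the choice of an error vector $\hat w$ that approximately solves one random equation $\langle g,w\rangle=u$, where $u\approx\sigma\sqrt n$. The trace of $S$ measures $\langle g,\hat w\rangle$. Its nuclear norm measures $\langle Og,\hat w\rangle$ for an orthogonal matrix $O$.

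We place $\hat w$, with high probability, in a sublevel set that the random equation still misses with some probability. Such a set cannot have Gaussian width much larger than $u$. Since $Og$ has the same law as $g$, this bounds $\langle Og,\hat w\rangle$. For convex sets the width bound follows from isoperimetry. A nonconvex set can lie on both sides of a hyperplane without meeting it, and the comparison inequality in Section 5.3 handles that possibility.

We use Gaussian isoperimetry [15] in the following form. If $g$ is standard Gaussian and $\mathbb P(g\in D)\ge\Phi(a)$, then $\mathbb P(\operatorname{dist}(g,D)\le x)\ge\Phi(a+x)$. Consequently, a $\rho$-Lipschitz function of $g$ deviates from its median by at least $x>0$ on a given side with probability at most $\frac12e^{-x^2/2\rho^2}$.

### 5.1 Reduction to One Equation

Put
$$
u=\|\varepsilon\|,\qquad e=\varepsilon/u,\qquad g=Z^\top e,\qquad Z_\perp=(I-ee^\top)Z,\qquad \hat w=\hat\theta-\theta .
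$$
We allow $f$ to be random, independently of $(\theta,Z,\varepsilon)$, and let $\mathcal F$ be generated by $(\theta,e,Z_\perp,f)$. Then $g\sim N(0,I_p)$, $u\sim\sigma\chi_n$ and $\mathcal F$ are independent. For every $w$,
$$
\|y-Z(\theta+w)\|^2=(u-\langle g,w\rangle)^2+\|Z_\perp w\|^2. \tag{6}
$$
Moreover $S=\sigma^{-2}\mathbb E[u\hat wg^\top]$. By the singular value decomposition, there is a deterministic orthogonal matrix $O$ with
$$
\|S\|_*=\sigma^{-2}\,\mathbb E\big[u\langle Og,\hat w\rangle\big]. \tag{7}
$$

The log-density of $u$ has second derivative at most $-\sigma^{-2}$ and is maximal at $b=\sigma\sqrt{n-1}$. Evaluating it at $b$ by Stirling's formula shows that the density satisfies
$$
p_u(x)\le C\sigma^{-1}e^{-(x-b)^2/2\sigma^2}. \tag{8}
$$

### 5.2 Proof of Theorem 3.2(i)

Condition on $\mathcal F$ and $u$. The function $F(w)=\ell(\|Z_\perp w\|)+f(\theta+w)$ is convex. By (6), it is at most the objective at $\theta+w$, with equality when $\langle g,w\rangle=u$. Set
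$$
T=F(\hat w),\qquad \Xi=\frac{(\langle Og,\hat w\rangle-u)_+}{\|\hat w\|},
$$
with $\Xi=0$ if $\hat w=0$. Fix $x>0$, choose $t$ such that
$$
\mathbb P(T>t)\le2\bar\Phi(x)\le\mathbb P(T\ge t),
$$
and let $W=\{F\le t\}$. Then $\hat w\in W$ except with probability $2\bar\Phi(x)$.

On $\{T\ge t\}$, any $w\in W$ with $\langle g,w\rangle=u$ has objective value $F(w)\le T$, so it is a minimizer. By uniqueness, the hyperplane $\{\langle g,\cdot\rangle=u\}$ then meets $W$ in at most one point.

**Case 1: $\dim W\ge2$.** A hyperplane with points of the convex set $W$ strictly on both sides meets $W$ in more than one point. So on $\{T\ge t\}$, the vector $g$ almost surely lies in one of
$$
D_-=\{z:\ \sup_{w\in W}\langle z,w\rangle\le u\},\qquad D_+=\{z:\ \inf_{w\in W}\langle z,w\rangle\ge u\}.
$$
Since $-D_+\subset D_-$, we get $\mathbb P(g\in D_-)\ge\bar\Phi(x)$. If $\hat w\in W$, then $\Xi\le\operatorname{dist}(Og,D_-)$. By isoperimetry, this distance exceeds $2x$ with probability at most $\bar\Phi(x)$.

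**Case 2: $\dim W\le1$.** Now $W$ lies in a two-dimensional linear subspace. If $\hat w\in W$, then $\Xi$ is at most the length of the projection of $Og$ on that subspace. This length exceeds $2x$ with probability $e^{-2x^2}$.

In either case,
$$
\mathbb P(\Xi>2x\mid\mathcal F,u)\le3\bar\Phi(x)+e^{-2x^2}. \tag{9}
$$
Integrating against $8x\,dx$ gives $\mathbb E[\Xi^2\mid\mathcal F,u]\le6+2=8$. By (7) and Cauchy–Schwarz,
$$
\sigma^2\|S\|_*\le\mathbb Eu^2+\mathbb E\big[u\,\Xi\,\|\hat w\|\big]\le n\sigma^2+\sqrt{8n\sigma^2R}.\qquad∎
$$

**Remark 5.1 (Tuning on downstream data).** The bound (9) holds for every fixed $O$. Suppose a learner uses the data in any way to choose among $J$ fixed convex learners, for instance by cross-validation. A union bound in (9) then gives Theorem 3.2 with $\Delta=C\sqrt{nR\log(2J)}/\sigma$.

### 5.3 Gaps in the Range of a Gaussian Process

The next proof uses the smooth-indicator method for Gaussian comparison [16]. The covariance stays fixed, and the event is deformed.

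**Lemma 5.2 (Comparison inequality).** *Let $v_1,\dots,v_k$ satisfy $\langle v_i,v_j\rangle\ge0$ and $\|v_i\|\le\rho$. Let $G,G'$ be independent standard Gaussian vectors and let $b\in\mathbb R$. Put $a_i=\langle G',v_i\rangle$ and $r_i=b-\langle G,v_i\rangle$. Then, for all $t>0$ and $\bar\lambda\ge0$,*
$$
\mathbb P\Big(\max_i\big[(a_i)_+^2-\bar\lambda r_i^2\big]\le t\Big)\le\mathbb P\Big(\max_i\,(a_i)_+^2\le t+b^2+2\rho^2\log(1+\bar\lambda)\Big).
$$

*Proof.* For $0\le\lambda\le\bar\lambda$, define
$$
\psi(\lambda)=\frac{2\rho^2}{1+\lambda}+\frac{b^2}{(1+\lambda)^2},\qquad H_i=(a_i)_+^2-\lambda r_i^2-t-\int_\lambda^{\bar\lambda}\psi .
$$
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\epsilon,\infty)$. Set
$$
\Psi=\prod_i\chi(H_i),\qquad \pi_i=-\frac{\partial\Psi}{\partial H_i},\qquad \Psi_{ij}=\frac{\partial^2\Psi}{\partial H_i\partial H_j},\qquad q_{ij}=\langle v_i,v_j\rangle .
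$$
Then $\pi_i\ge0$, and $\Psi_{ij}\ge0$ for $i\ne j$. Also, $\pi_i$ vanishes unless $a_i\ge\sqrt t$, and $\Psi_{ij}$ vanishes unless $a_i,a_j\ge\sqrt t$. All the functions below are therefore smooth, with polynomial growth. We have
$$
\frac{d}{d\lambda}\mathbb E\Psi=\sum_i\mathbb E\big[\pi_i\,(r_i^2-\psi(\lambda))\big]. \tag{10}
$$

Write $\pi_ir_i^2=a_i\cdot(\pi_ir_i^2/a_i)$ and integrate by parts in $G'$. This gives
$$
\mathbb E[\pi_ir_i^2]=-q_{ii}\,\mathbb E\frac{\pi_ir_i^2}{a_i^2}-2\sum_jq_{ij}\,\mathbb E\Big[\Psi_{ij}\,r_i^2\,\frac{a_j}{a_i}\Big]. \tag{11}
$$
Write $r_i^2-br_i=-\langle G,v_i\rangle r_i$ and integrate by parts in $G$. This gives
$$
\mathbb E[\pi_i(r_i^2-br_i)]=q_{ii}\,\mathbb E\pi_i+2\lambda\sum_jq_{ij}\,\mathbb E[\Psi_{ij}r_ir_j]. \tag{12}
$$
Add $\lambda$ times (11) to (12) and sum over $i$. The terms containing $\Psi_{ii}$ cancel, and the remaining pairs form squares:
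$$
\sum_i\mathbb E\big[\pi_i((1+\lambda)r_i^2-br_i)\big]\le\rho^2\sum_i\mathbb E\pi_i-2\lambda\sum_{i<j}q_{ij}\,\mathbb E\Big[\Psi_{ij}\,a_ia_j\Big(\frac{r_i}{a_i}-\frac{r_j}{a_j}\Big)^2\Big].
$$
The last sum is nonnegative. Since
$$
(1+\lambda)r^2-br\ge\frac{1+\lambda}{2}\,r^2-\frac{b^2}{2(1+\lambda)},
$$
we obtain $\sum_i\mathbb E[\pi_ir_i^2]\le\psi(\lambda)\sum_i\mathbb E\pi_i$. By (10), $\mathbb E\Psi$ is nonincreasing in $\lambda$.

Compare $\lambda=\bar\lambda$ with $\lambda=0$, use $\int_0^{\bar\lambda}\psi\le b^2+2\rho^2\log(1+\bar\lambda)$, and let $\epsilon\downarrow0$. ∎

The fluctuations of $u$ allow us to remove the sign condition on the inner products.

**Lemma 5.3 (A missed set is narrow).** *Let $g\sim N(0,I_p)$ and $u\sim\sigma\chi_n$ be independent. Let $W$ be any nonempty subset of the centered ball of radius $\varrho\ge\sigma$. Suppose that, for some $\eta>0$ and $0<\delta\le1/2$,*
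$$
\mathbb P\Big(\inf_{w\in W}|u-\langle g,w\rangle|\ge\eta\Big)\ge\delta .
$$
*Then, with probability at least $1-\delta$,*
$$
\sup_{w\in W}\langle g,w\rangle\le\sigma\sqrt n+\frac{2\varrho^2}{\sigma\sqrt n}\log\Big(1+\frac{\varrho^2}{\eta^2}\Big)+C\varrho\sqrt{\log\frac{\varrho}{\sigma\delta}} .
$$

*Proof.* By separability we may take $W=\{w_1,\dots,w_k\}$. Use the notation of Lemma 5.2 with
$$
v_i=(w_i,\varrho),\qquad G=(g,g_0),\qquad \rho^2=2\varrho^2,\qquad b=\sigma\sqrt{n-1}.
$$
The inner products $\langle v_i,v_j\rangle$ are nonnegative. Also $r_i=\tilde u-\langle g,w_i\rangle$, where $\tilde u=b-\varrho g_0\sim N(b,\varrho^2)$. By (8), the density of $u$ is at most $C\varrho/\sigma$ times that of $\tilde u$. Hence
$$
\mathbb P\big(\min_i|r_i|\ge\eta\big)\ge\delta':=c\,\delta\sigma/\varrho .
$$

Let $\mu\ge0$ be the median of $M=\max_ia_i$. Take $\bar\lambda=\mu^2/\eta^2$ and $t=\varrho^2$. The independent events $\{M\le\mu\}$ and $\{\min_i|r_i|\ge\eta\}$ together imply the event on the left in Lemma 5.2. Therefore
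$$
\mathbb P(M\le A)\ge\delta'/2,\qquad A:=\big(\varrho^2+b^2+4\varrho^2\log(1+\mu^2/\eta^2)\big)^{1/2}.
$$
Gaussian concentration gives $\mu\le A+z$, where $z=2\varrho\sqrt{\log(1/\delta')}$.

Put $L=\log(1+\varrho^2/\eta^2)$. Since $\log(1+x^2)\le x$ for $x\ge0$, we have $\log(1+\mu^2/\eta^2)\le L+\mu/\varrho$. Thus
$$
A^2\le\varrho^2+b^2+4\varrho^2L+4\varrho(A+z).
$$
Solving for $A$ yields
$$
\mu\le\sqrt{n\sigma^2+4\varrho^2L}+C(\varrho+z)\le\sigma\sqrt n+\frac{2\varrho^2L}{\sigma\sqrt n}+C(\varrho+z).
$$
Finally, $\max_i\langle g,w_i\rangle=\max_i\langle G,v_i\rangle-\varrho g_0$, and the first term on the right has the law of $M$. Concentration of the two terms completes the proof. ∎

### 5.4 Proof of Theorem 3.2(ii)

#### 5.4.1 A Bound for Arbitrary Penalties

**Proposition 5.4.** *Let $\hat\theta$ minimize $\|y-Z\vartheta\|^2+f(\vartheta)$, where $f$ is arbitrary and may be random as in Section 5.1. Suppose that the event $\mathcal E=\{|u-\langle g,\hat w\rangle|\ge\eta\}$ satisfies $\mathbb P(\mathcal E^c)\le4/p$. Then*
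$$
\|S\|_*\le n+C\kappa^2\big(\sqrt n+\log(1+\kappa\sigma/\eta)\big).
$$

*Proof.* Let $F(w)=\|Z_\perp w\|^2+f(\theta+w)$, which is $\mathcal F$-measurable. By (6), the optimal value is
$$
T=\min_w\big\{F(w)+(u-\langle g,w\rangle)^2\big\}.
$$
Fix $0<\delta\le1/2$ and put $\varrho=\kappa\sigma\delta^{-1/4}$. By Markov's inequality, $\mathbb P(\|\hat w\|>\varrho)\le\delta$. Choose an $\mathcal F$-measurable $t$ with
$$
\mathbb P(T>t\mid\mathcal F)\le\delta\le\mathbb P(T\ge t\mid\mathcal F),
$$
and define
$$
W=\{w:\ \|w\|\le\varrho,\ F(w)\le t-\eta^2\}.
$$

This set has two properties:

- On $\mathcal E\cap\{T\le t\}\cap\{\|\hat w\|\le\varrho\}$, we have $\hat w\in W$.
- On $\{T\ge t\}$, every $w\in W$ satisfies $(u-\langle g,w\rangle)^2\ge t-F(w)\ge\eta^2$.

By the second property, Lemma 5.3 applies conditionally on $\mathcal F$ whenever $W$ is nonempty. Its conclusion holds for $Og$ as well as for $g$. Set
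$$
Y=\big(\sigma^{-1}\langle Og,\hat w\rangle-\sqrt n\big)_+\mathbf 1_{\mathcal E},\qquad \Lambda=\kappa^2\big(1+n^{-1/2}\log(1+\kappa\sigma/\eta)\big).
$$
By the first property, except with probability $3\delta$,
$$
Y\le\frac{2\kappa^2}{\sqrt{n\delta}}\log\Big(1+\frac{\kappa^2\sigma^2}{\eta^2\sqrt\delta}\Big)+\frac{C\kappa}{\delta^{1/4}}\sqrt{\log\frac{\kappa}{\delta^{5/4}}}\le C\Lambda\,\delta^{-3/5}.
$$
This holds for every $\delta\le1/2$, so $\|Y\|_{L^{3/2}}\le C\Lambda$. Hölder's inequality now gives
$$
\sigma^{-2}\mathbb E\big[u\langle Og,\hat w\rangle\mathbf 1_{\mathcal E}\big]\le\sqrt n\,\mathbb E[u/\sigma]+\|u/\sigma\|_{L^3}\|Y\|_{L^{3/2}}\le n+C\sqrt n\,\Lambda .
$$
The complement contributes at most
$$
\sigma^{-2}\big(\mathbb E\,u^4\|g\|^4\big)^{1/4}\big(\mathbb E\|\hat w\|^4\big)^{1/4}\,\mathbb P(\mathcal E^c)^{1/2}\le C\kappa\sqrt n .
$$
The result follows from (7). ∎

It remains to verify the hypothesis with some $\eta\ge c\min(s,\sigma)\,p^{-5}$. Substituting such an $\eta$ gives (2) with the stated $\Delta$.

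#### 5.4.2 Penalized Learners

Write $\hat r=y-Z\hat\theta$, so that $u-\langle g,\hat w\rangle=\langle\varepsilon,\hat r\rangle/u$. Given $(Z,y)$, the residual $\hat r$ is fixed, while $\varepsilon$ is Gaussian with covariance
$$
V=\big(\sigma^{-2}I+(Z\Omega Z^\top)^{-1}\big)^{-1}.
$$
We have $Z\Omega Z^\top\succeq\varphi_nZ_0Z_0^\top$ for an $n\times n$ standard Gaussian matrix $Z_0$ determined by $Z$.

The least singular value of $Z_0$ is at least $n^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance has the law of $|N(0,1)|$. So the least singular value is at least $p^{-5/2}$ except with probability $1/p$, and in that case
$$
V\succeq\min(\sigma^2,\varphi_n)\,p^{-6}I .
$$

By the definition of resolution, $\langle\varepsilon,\hat r\rangle$ therefore has conditional standard deviation at least $\sigma sp^{-3}$, except with probability $2/p$. Hence
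$$
\mathbb P\big(|\langle\varepsilon,\hat r\rangle|<\sigma sp^{-4}\big)\le3/p .
$$
Also $\mathbb P(u>\sigma p)\le n/p^2\le1/p$. Proposition 5.4 thus applies with $\eta=sp^{-5}$.

#### 5.4.3 Posterior Learners

We first write sampling as minimization, using the Gumbel process construction of [17]. Draw $\vartheta_1,\vartheta_2,\dots$ independently from $\nu$. Let $\gamma_1<\gamma_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Define
$$
f(\vartheta)=\min\{2s^2\log\gamma_k:\ \vartheta_k=\vartheta\},\qquad \min\emptyset=+\infty .
$$
Let $\mathcal L(\vartheta)=e^{-\|y-Z\vartheta\|^2/2s^2}$. The penalized minimizer is the $\vartheta_k$ with the smallest $\gamma_k/\mathcal L(\vartheta_k)$. Given the data, the pairs $(\gamma_k/\mathcal L(\vartheta_k),\vartheta_k)$ form a Poisson process with intensity $dt\otimes\mathcal L\,d\nu$. The minimizer thus has exactly the posterior law.

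Now integrate out $f$ and condition on $(\theta,e,Z_\perp,g)$. By (6), the law of $\langle g,\hat w\rangle$ given $u$ is proportional to $e^{-(u-x)^2/2s^2}\xi(dx)$, where the finite measure $\xi$ does not depend on $u$.

Let $s_0=\min(s,\sigma)$ and $\eta\le s_0$. Partition $\mathbb R$ into intervals $I$ of length $s_0$, and let $3I$ be the concentric interval of triple length. For $u\in I$,
$$
\mathbb P\big(|u-\langle g,\hat w\rangle|<\eta\ \big|\ u\big)\le C\,\frac{\xi((u-\eta,u+\eta))}{\xi(3I)},
$$
with $0/0=0$. The Lebesgue integral of the right side over $u\in I$ is at most $C\eta$. Using (8), we obtain
$$
\mathbb P(\mathcal E^c)\le C\eta\sum_I\sup_Ip_u\le C\eta/s_0 .
$$
Proposition 5.4 therefore applies with $\eta=cs_0/p$. Together with Lemma 3.3, this completes the proof of Theorem 3.2. ∎

## 6 Discussion and Future Directions

A learner built from a penalty or a prior has about $n$ units of response to distribute, and a negative response in one direction does not buy more in another. This accounts for the residual bias, the sparsity and the phase transition found for linear representations.

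Our result has limits. It does not cover exact interpolation with a nonconvex penalty, and we do not claim that the lower-order terms in $\Delta$ are optimal. The proofs use Gaussian covariates, Gaussian noise, and predictors that are linear in the covariates. Two natural next steps are to extend the budget to other designs, and to decide whether quadratic penalties remain optimal along the whole bias-variance frontier.

## Appendix A: Proof of Proposition 4.1

For the estimator (1), $m(\theta)=(\mathbb EQ)\theta$, where $Q=KZ^\top(ZKZ^\top)^{-1}Z$. Work in an eigenbasis of $K$. Flipping the signs of columns of $Z$ shows that $\mathbb EQ$ is diagonal. The entries $Q_{ii}$ lie in $[0,1]$ and sum to $n$. Thus $\|\mathbb EQ\|_*=n$, and (5) gives $B\ge\mathfrak F(n)$.

For the converse we use the log-determinant duality of Barthe [18]. In the eigenbasis of $\Omega$, take $K=\operatorname{diag}(e^{d_1},\dots,e^{d_p})$ and set $\Theta(d)=\mathbb E\log\det(ZKZ^\top)$. Then $\partial_i\Theta=\mathbb EQ_{ii}$.

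Choose a minimizer $x\in[0,1]^p$ for $\mathfrak F(n)$ with $\sum_ix_i=n$, placing any unused mass where $\varphi_i=0$. In the Cauchy–Binet formula, keep only the term indexed by the $n$ largest $d_i$. This gives
$$
\Theta(d)\ge\langle x,d\rangle+\mathbb E\log(\det Z_0)^2,
$$
where $Z_0$ is an $n\times n$ standard Gaussian matrix and the last term is finite. Hence $\Theta(d)-\langle x,d\rangle+\epsilon\sqrt{1+\|d\|^2}$ has a minimizer, at which $\|\nabla\Theta(d)-x\|\le\epsilon$. As $\epsilon\downarrow0$, the bias of the corresponding estimator tends to $\mathfrak F(n)$. ∎

## Appendix B: Proof of Proposition 4.4

The minimizer in Definition 3.1 has $x_i=1/2$ for $i\le2n$, so $\mathfrak F(n)=\sigma^2/4$.

Let $\Pi=Z^+Z$, a uniformly random projection of rank $n$. By orthogonal invariance, there are scalars $\tau,\tau'$ such that
$$
\mathbb E[(I-\Pi)A\Pi]=\tau A+\tau'\operatorname{tr}(A)I
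$$
for every symmetric $A$. Taking $A=I$ and $A=e_1e_1^\top$ gives $\tau=-p\tau'=p\,\mathbb E\Pi_{12}^2$. We have $(p-1)\mathbb E\Pi_{12}^2=\mathbb E[\Pi_{11}(1-\Pi_{11})]$ and $\Pi_{11}\sim\mathrm{Beta}(\frac n2,\frac{p-n}2)$. Therefore
$$
\tau=\frac{n(p-n)}{(p-1)(p+2)}\ge\frac16 .
$$

Define
$$
A=\frac{3}{4\tau}(2P-I),\qquad \hat\theta=\big(I+(I-\Pi)A\big)Z^+y .
$$
Then $Z\hat\theta=y$. Since $\operatorname{tr}A=0$, we have $m(\theta)=\big(\tfrac14I+\tfrac34(2P-I)\big)\theta$, which equals $\theta$ on the range of $P$. Thus $B=0$.

Finally, $\|\hat\theta\|\le C(\|\theta\|+\|Z^+\varepsilon\|)$. The variable $\|Z^+\varepsilon\|^2/\sigma^2$ is distributed as a ratio of independent $\chi^2_n$ and $\chi^2_{3n+1}$ variables, so its second moment is bounded. Hence $\kappa\le C$. ∎
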